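# The Effect of Team Size and Non-Determinism on Goal-Directed Exploration

Claude

*Autonomous unpublished manuscript*

**Keywords:** action models, complexity, directed state spaces, goal-directed exploration, multi-agent exploration, parallel speed-up, Q-hat-learning

## Abstract

Koenig and Simmons showed that one agent reaches a goal of an unknown, safely explorable state space after $O(ed)$ action executions, where $e$ is the number of state-action pairs and the depth $d$ is the largest goal distance. We study how far these executions can be parallelized by $k$ agents that share their observations, move simultaneously, and may idle.

For deterministic state spaces, which need not be reversible or strongly connected, we give a randomized algorithm that learns an action model. In expectation, it still uses $O(ed)$ action executions in total, but only $O((ed/k+d)\log^3 2k)$ rounds. For every $k$, this number of rounds is worst-case optimal up to the factor $\log^3 2k$.

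For non-deterministic state spaces with $n$ states and at most $\Delta$ actions per state, a team version of Q-hat-learning needs $O(ed/k+nd^2\log 2\Delta)$ rounds. Here a term nearly linear in $n$ is unavoidable: every team needs $\Omega(n/(\log n\log nk))$ rounds in the worst case, even with two actions per state and depth $O(\log n\log nk)$. Our upper and lower bounds for non-deterministic state spaces agree up to polylogarithmic factors at such depths. A gap remains for large depths.

---

This report strengthens Theorem 11 of Koenig and Simmons [1], the $O(ed)$ bound for Q-learning and for Heger's $\hat{\text{Q}}$-learning [2]. That bound is tight for one agent. We show that, in deterministic state spaces, a team can do the same amount of work with nearly linear speed-up, until only about $d$ rounds remain. Adversarial action outcomes, which do not change the single-agent bound, can remove almost all of this speed-up.

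The closest earlier results concern undirected graphs, where agents can retrace their steps. Dereniowski et al. [3] explore $n$ vertices within distance $D$ of the start in $O(D)$ rounds with $Dn^{1+\alpha}$ agents, for any fixed $\alpha>0$. Cosson and Massoulié [4] explore trees of height $D$ in $O((n/k+D)\log^2k)$ rounds, which is better than our bound on trees. Disser et al. [5, Theorem 2.5] show that deterministic teams of $n$ agents need $D^2/3$ rounds on some trees of unbounded height $D$. Thus, deterministic algorithms cannot achieve $O(ed/k+d)$ rounds. Barnea et al. [6] explore episodic Markov decision processes of horizon $H$ with a polynomially large team in $H$ consecutive episodes. We know of no earlier bound of the form $(ed/k+d)\,\mathrm{polylog}(k)$ for directed state spaces.

We borrow several ideas. Ortolf and Schindelhauer [7] organize tree exploration by distance scales. Requests that grow geometrically with past use appear in adaptive scheduling [8], and charging delays to a critical path goes back to Graham [9]. Teams that share the values of a real-time search method were studied in [10]. Our Theorems 5 and 6 extend the admissibility and potential arguments of [1].

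A state space has $n$ states $S$, goal states $G$, and a start state outside $G$. Executing $a\in A(s)$ in $s\notin G$ leads to a state in $succ(s,a)$. The state space is *deterministic* if all these sets are singletons. Otherwise, an adversary chooses the outcome of each execution. The goal distance is $gd(s)=0$ for $s\in G$, and $gd(s)=1+\min_a\max_{s'\in succ(s,a)}gd(s')$ otherwise. All state spaces are *safely explorable*, that is, $d:=\max_s gd(s)$ is finite. Let $e:=\sum_{s\notin G}|A(s)|$ and $\Delta:=\max_{s\notin G}|A(s)|$.

A *team* consists of $k$ agents that begin in the start state and share all observations. An agent recognizes its current state, sees the actions available there, and learns their outcomes only by executing them. In each *round*, every agent executes one action or idles. All agents decide before any outcome of that round is seen. There are no resets, and computation between rounds is not counted. The team stops after the first round in which an agent enters a goal state. We write $\log$ for $\log_2$ and set
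$$J:=\lceil\log 2k\rceil,\qquad \varepsilon:=1/(J+1).$$

We begin with an algorithm for deterministic state spaces and its properties, and then do the same for non-deterministic state spaces. The complexity results come last. Theorem 7 is the main result, and Theorems 8 to 10 show how close to optimal it is.

Call a state-action pair $f=(s,a)$ *tried* once it has been executed, and write $loc(f):=s$. In a deterministic state space, let $\delta(s,s')$ be the length of a shortest path from $s$ to $s'$ that uses only tried pairs.

Algorithm **Alg1** is for deterministic state spaces and has a parameter $m\in\{1,J\}$. It keeps reserves of agents at $J+1$ distance scales, so that most requests for agents are met from nearby. It runs in phases and maintains an estimate $D$ of the depth, initially $1$. Let $\rho_j:=2^{j-J}D$.

At the start of a phase, all agents are *free* and no pair is *open*. Agents idle until they are *recruited*, and are then no longer free in that phase. Every open pair $f$ has *depots* $(f,0),\dots,(f,J)$ at $loc(f)$, which remain in operation after $f$ has been tried. Depots order, hold, and hand out *tokens*. Each depot records the total number $N$ of tokens it has ordered and the total number $P$ it has handed out, both initially zero. An ordered unit is *unfilled* until a token is sent for it.

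Before each of the first $10J^3D$ rounds of the phase, the team applies the following rules until none applies.

1. **Open.** If $f$ is untried and not open, and a free agent is in a state $s$ with $\delta(s,loc(f))\le D$, open $f$ and recruit this agent as its *scout*. The scout walks to $loc(f)$ and executes $f$.
2. **Order.** If a depot $(f,j)$ has $P=N$, it orders $1+\lfloor\varepsilon N\rfloor$ more tokens if $j<J$, and $m(1+\lfloor\varepsilon N/m\rfloor)$ more tokens if $j=J$.
3. **Supply.** If $(f,J)$ has unfilled units, and a free agent is in a state $s$ with $\delta(s,loc(f))\le D$, recruit this agent. Create a group of $m$ tokens at $s$, mark one of them uniformly at random as *genuine*, and send all $m$ to $(f,J)$.
4. **Forward.** If $(f,j)$ with $j<J$ has an unfilled unit, and a depot $(f',j+1)$ with $\delta(loc(f'),loc(f))\le\rho_{j+1}$ holds a token, that depot hands out one token and sends it to $(f,j)$.
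5. **Draw.** If $f$ is untried, no genuine token has been drawn for $f$, and $(f,0)$ holds a token, this depot hands out one token, which is inspected and discarded. If it is genuine, its agent executes $f$ in the coming round.

Scouts and tokens travel one step per round along a shortest path of tried pairs, fixed at departure. They arrive at once if that path is empty. An agent recruited by Rule 3 accompanies its genuine token, while the other tokens exist only in memory. Agents idle once their task is done. All ties are broken by a fixed rule that ignores the marks of undrawn tokens and the positions of recruited agents.

The phase ends with $D$ further rounds in which only scouts move, which lets all scouts finish. If some agent is still free, $D$ is doubled. All depots and tokens are then forgotten, and the next phase starts with the agents where they are.

(The rules apply only finitely often. A phase has at most $k$ open pairs and $km$ tokens, each token is handed out at most once per level, and a depot hands out a token between any two of its orders. Alg1 needs no knowledge of $n$, $e$, or $d$, and is deterministic for $m=1$.)

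**Theorem 1** *Every depot of Alg1 places at most $2J^2$ orders. It always satisfies $N\le(1+\varepsilon)P+1$ if its level is below $J$, and $N\le(1+\varepsilon)P+m$ if its level is $J$.*

Proof: By Rule 2, the inequalities hold immediately after each order. Between orders, $N$ is constant and $P$ does not decrease.

The first order makes $N\ge1$, and each later order multiplies $N$ by at least $1+\varepsilon$. Orders are placed only when $N=P\le km$. Thus, $r\ge2$ orders require $(1+\varepsilon)^{r-2}\le km$. Since $\log(1+\varepsilon)\ge\varepsilon$ and $\log km\le 2(J-1)$, we obtain $r\le2+2(J-1)(J+1)=2J^2$.

**Theorem 2** *If Alg1 completes a phase without stopping and some agent is still free, then $D<d$.*

Proof by contradiction: Assume $D\ge d$. The free agent stays in one state $x$ throughout the phase. Let $f_0,\dots,f_{\ell-1}$ be the pairs on a shortest path from $x$ to a goal, so $\ell\le D$. We consider each round $t\le10J^3D$ of the phase at the moment when no further rule applies.

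The pair $f_{\ell-1}$ is untried, since the team has not stopped. Let $i(t)$ be the smallest index of an untried pair on the path, and call it *critical*. It does not decrease with $t$. Since $\delta(x,loc(f_{i(t)}))\le D$, the pair $f_{i(t)}$ is open by Rule 1.

For $1\le j\le J$, group the indices $i$ into *$j$-blocks* by the value of $\lfloor i/\rho_j\rfloor$. There are at most $2^{J-j}$ such blocks, and the blocks of successive levels are nested. Let $i_j(t)$ be the first index that became critical in the $j$-block of $i(t)$, and let $i_0(t):=i(t)$. The depots $C_j(t):=(f_{i_j(t)},j)$ all exist.

For $j<J$, the indices $i_{j+1}(t)\le i_j(t)$ lie in the same $(j+1)$-block, and all pairs before $f_{i(t)}$ on the path are tried. Hence, $C_{j+1}(t)$ is close enough to serve $C_j(t)$ by Rule 4. Likewise, the agent in $x$ is close enough to serve $C_J(t)$ by Rule 3.

Call a depot *waiting* if it has no unfilled unit and some token is traveling to it. We distinguish two kinds of rounds.

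- The pair $f_{i(t)}$ is executed in round $t$.

  The critical index then increases, so there are at most $D$ such rounds.

- The pair $f_{i(t)}$ is not executed in round $t$.

  Then no genuine token has been drawn for it, so $C_0(t)$ is empty by Rule 5. Let $j$ be the largest level for which $C_j(t)$ is empty. This depot has no unfilled unit, since otherwise Rule 4 (for $j<J$) or Rule 3 (for $j=J$) would apply. It has $P<N$ by Rule 2. Thus, a token is traveling to it, and it is waiting.

All tokens of an order at level $j$ arrive within $\rho_{j+1}$ rounds after the last unit of that order is filled. This also holds for $j=J$, since $\rho_{J+1}=2D$. By Theorem 1, a depot of level $j$ is therefore waiting in at most $2J^2\rho_{j+1}$ rounds.

At most $2^{J-j}$ different depots occur as $C_j(t)$. For $j\ge1$, there is at most one per $j$-block. For $j=0$, there is at most one per open pair, and at most $k\le2^J$ pairs are open. Counting the rounds of both kinds yields the contradiction
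$$10J^3D\le D+\sum_{j=0}^J2^{J-j}\cdot2J^2\rho_{j+1}=D+4J^2(J+1)D\le9J^3D.$$

**Theorem 3** *A phase of Alg1 that opens $F$ pairs and draws $X$ tokens recruits at most $2F+3(X+JF)/m$ agents.*

Proof: Let $N_j$ and $P_j$ be the sums of the final values of $N$ and $P$ over the depots of level $j$. Then $P_0=X$. Also $P_{j+1}\le N_j$, since every token handed out at level $j+1$ fills a unit ordered at level $j$. Theorem 1 gives $N_j\le(1+\varepsilon)P_j+F$ for $j<J$, and $N_J\le(1+\varepsilon)P_J+mF$. Therefore,
$$N_J\le(1+\varepsilon)^{J+1}(X+JF)+mF\le3(X+JF)+mF.$$
Rule 1 recruits $F$ agents, and Rule 3 recruits at most $N_J/m$.

**Theorem 4** *Let $Y$ be the total number of recruitments over all phases of Alg1. Then $Y\le8Je$ for $m=1$, and $E[Y]\le11e$ for $m=J$.*

Proof: An open pair is executed by its scout in the same phase, unless the team stops first. Thus, each pair is opened in at most one phase, and at most one genuine token is ever drawn for it. Let $X$ now count the draws of all phases. Summing Theorem 3 gives
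$$Y\le2e+3(X+Je)/m.$$
For $m=1$, all tokens are genuine, so $X\le e$ and $Y\le(5+3J)e\le8Je$.

For $m=J$, call a draw *late* if the genuine token of the same group was drawn before it, and *early* otherwise. There are at most $(m-1)e$ late draws.

Now condition on all earlier phases and on the results of the draws made so far in the current phase. The marks of undrawn tokens have affected only the movements of recruited agents along tried pairs. These movements reveal nothing new and do not influence the rules. The conditioning therefore determines which token is drawn next. If this draw is early, the genuine token of its group is uniformly distributed over the undrawn tokens of that group. Thus, the draw is genuine with conditional probability at least $1/m$.

At most $e$ draws are genuine, so the expected number of early draws is at most $me$. Hence $E[X]\le2Je$ and $E[Y]\le2e+9e=11e$.

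Algorithm **Alg2** is for non-deterministic state spaces and has a parameter $c\in\{1,\dots,k\}$. Form classes $0,\dots,c-1$ of $\mu:=\lfloor k/c\rfloor$ agents each, and let any remaining agents idle. The team shares one table of Q-values, initially zero. Let $V(s):=-\max_aQ(s,a)$ for $s\notin G$ and $V(s):=0$ for $s\in G$. Let $B(s)$ be the set of actions that maximize $Q(s,\cdot)$. A superscript $t$ denotes a value after $t$ rounds.

In round $t+1$, an agent of class $i$ in state $s$ is *due* if $t+V^t(s)\equiv i\pmod c$. The due agents in $s$ are divided as evenly as possible among the actions in $B^t(s)$, and all other agents idle. Afterwards, for every execution of an action $a$ that led from $s$ to $s'$, set
$$Q(s,a):=\min\bigl(Q(s,a),\,-1-V^t(s')\bigr).$$

(For $k=c=1$, this is zero-initialized, undiscounted $\hat{\text{Q}}$-learning with action penalties. For $c=1$, no agent ever idles. A larger $c$ limits how many agents one bad action can send astray in one round.)

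**Theorem 5** *The Q-values of Alg2 are integers and never increase. They always satisfy $-1-\max_{s'\in succ(s,a)}gd(s')\le Q(s,a)\le0$ and $0\le V(s)\le gd(s)$.*

Proof by induction on the number of rounds: The bounds on $Q$ hold initially, and they imply the bounds on $V$ by the definition of $gd$. An update either leaves $Q(s,a)$ unchanged or lowers it to the integer $-1-V^t(s')\ge-1-gd(s')$ for some $s'\in succ(s,a)$.

**Theorem 6** *Against every adversary, Alg2 stops after at most*
$$c-1+\frac{2ce(d+1)}{k}+\Bigl(1+\frac dc\Bigr)n(d+1)(1+\ln\Delta)+nd$$
*rounds.*

Proof: Let $H_i^t(v)$ be the smallest integer $y\ge v$ with $t+y\equiv i\pmod c$. It is non-decreasing in $v$. For integers $v$, it satisfies
$$v\le H_i^t(v)\le v+c-1,\qquad \sum_{i=0}^{c-1}H_i^t(v)=cv+c(c-1)/2.$$
The *height* of an agent of class $i$ that is in $s$ after $t$ rounds is $H_i^t(V^t(s))$. The agent is due exactly if its height equals $V^t(s)$. Heights are non-negative, and their initial sum is at most $c\mu(c-1)$.

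We first account for the moves in round $t+1$, keeping the values $V^t$ fixed. Consider an agent of height $y$ in $s$, and let $\gamma^t(s,a):=Q^t(s,a)-Q^{t+1}(s,a)$.

- If the agent idles, then $V^t(s)\le y-1$, so its new height is at most $y-1$.
- If it executes $a$ and reaches $s'$, then $y=V^t(s)=-Q^t(s,a)$. Let $u:=1+V^t(s')-y$. For $u\le0$, its new height is at most $y-1$. For $u\ge1$, its new height exceeds $y-1$ by at most $u+c-1$. The update gives $u\le\gamma^t(s,a)$, and Theorem 5 gives $u\le d+1$. Thus, this *excess* is at most $\min(c\gamma^t(s,a),\,d+c)$.

All due agents in $s$ belong to the same class, so at most $1+\mu/|B^t(s)|$ of them execute $a$. The total excess over all rounds is therefore at most
$$\sum_{(t,s,a):\,\gamma^t(s,a)>0}\Bigl(c\gamma^t(s,a)+\frac{(d+c)\mu}{|B^t(s)|}\Bigr).$$
By Theorem 5, the values $\gamma^t(s,a)$ sum to at most $e(d+1)$.

To bound the sum of the values $1/|B^t(s)|$, fix $s$ and a maximal interval of times $t$ with the same $V^t(s)$. Within it, $B^t(s)$ only shrinks, and an action whose Q-value decreases does not appear in it again. If $p$ of its $b$ members decrease in one round, they contribute
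$$\frac pb\le\frac1b+\frac1{b-1}+\dots+\frac1{b-p+1}.$$
The interval thus contributes at most $1+\ln\Delta$. Each state has at most $d+1$ such intervals.

We next account for replacing $V^t$ by $V^{t+1}$. If $V(s)$ increases by $r$, the $c$ values $H_i^{t+1}(V(s))$ increase by $cr$ in total, and none decreases. At most $\mu$ agents of each class are in $s$, so the heights increase by at most $c\mu r$ in total. Over all states and rounds, this adds at most $c\mu nd$.

If Alg2 runs for $T$ rounds, it follows that
$$0\le c\mu(c-1)-c\mu T+ce(d+1)+(d+c)\mu n(d+1)(1+\ln\Delta)+c\mu nd.$$
Dividing by $c\mu\ge k/2$ proves the theorem.

**Theorem 7** *Consider a team of $k\ge1$ agents that share their observations and may idle, in an unknown, safely explorable state space.*

*(a) If the state space is deterministic, Alg1 with $m=J$ always reaches a goal. In expectation, it uses*
$$O(ed)\ \text{action executions in total and}\ \ O\bigl((ed/k+d)\log^3 2k\bigr)\ \text{rounds.}$$
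*Its deterministic version, $m=1$, uses $O(ed\log 2k)$ action executions and $O((ed/k)\log^4 2k+d\log^3 2k)$ rounds.*

*(b) If the state space is non-deterministic, Alg2 with $1\le c\le\min(k,d)$ reaches a goal after*
$$O\bigl(ced/k+(nd^2/c)\log 2\Delta\bigr)\ \text{rounds.}$$
*This is $O(ed/k+nd^2\log 2\Delta)$ for $c=1$. It is $O(nd\log 2\Delta)$ for $c=d$ and $k\ge\max(d,ed/n)$, a choice that requires knowing $d$.*

Proof: For (a), Theorem 2 shows that $D$ is doubled only if $D<d$. Hence $D<2d$ at all times, and the values of $D$ in the phases that end with a doubling sum to less than $2d$.

Every other phase, except possibly the last, recruits all $k$ agents. Such a phase opens at least one pair, so there are at most $e$ of them and Alg1 stops. Their number is also at most $Y/k$. A phase lasts at most $11J^3D$ rounds, so the total number of rounds is at most
$$11J^3\bigl(2d+2d(Y/k+1)\bigr)=22J^3d\,(Y/k+2).$$

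A scout executes at most $D+1$ actions in its phase. An agent recruited by Rule 3 executes at most $D+\sum_{j=1}^J\rho_j+1\le4D<8d$ actions. Thus, there are at most $8dY$ action executions. Substituting the bounds on $Y$ from Theorem 4 proves (a).

Part (b) follows from Theorem 6, since $c\le d$.

(For $k=1$, part (a) gives the bound $O(ed)$ of [1]. For $k=e$, it gives the same total work in $O(d\log^3 2e)$ expected rounds.)

**Theorem 8** *Let $d\ge1$ and $e\ge2d$. For every randomized algorithm for $k$ agents, there is a deterministic state space with $d+1$ states, $e$ pairs, and depth $d$ in which the expected number of rounds is at least $\max(d,\,ed/(8k))$.*

Proof: Take one goal and a chain $x_1,\dots,x_d$ with start state $x_1$. For $i<d$, the only action of $x_i$ leads to $x_{i+1}$. The state $x_d$ has $e-d+1>e/2$ actions. One of them, chosen uniformly at random, leads to the goal, and the others lead to $x_1$.

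At least $d$ rounds are needed. In $t$ rounds, the team tries at most $kt/d$ actions of $x_d$, and a failed attempt excludes only the action tried. The team therefore stops within $t$ rounds with probability at most $2kt/(ed)$, which is at most $1/2$ for $t\le ed/(4k)$. Averaging over the choice of the action proves the theorem.

**Theorem 9** *Let $h\ge1$. For every randomized algorithm for $k$ agents, there is a safely explorable non-deterministic state space with two actions per non-goal state and*
$$n\le46h(h+J)2^h,\qquad d\le21h(h+J),$$
*in which an adversary forces more than $2^h$ rounds with probability at least $1/2$. The outcomes chosen by the adversary depend only on the state, the action, and the round.*

Proof: We construct a random state space in which an agent that waits to learn the correct action in its current state risks being punished for its previous action.

Let $T:=2^h$ and $L:=4(h+J+3)\le10(h+J)$. For $1\le b\le L$ and $1\le i\le h$, *clock* $(b,i)$ rings at each time $0,\dots,T$ with probability $\lambda_i:=2^{i-h}$. Each ring carries a uniformly random bit. All these choices are independent. Let $r_{b,i}(t)$ be the bit of the first ring of clock $(b,i)$ at or after time $t$, or $0$ if there is none.

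There is one goal. The other states are the tuples $(b,i,z,t)$ with $1\le b\le L$, $0\le i\le h$, $z\in\{0,1\}$, and $0\le t\le T$, where $z=0$ if $i=0$. The last component records the round in which the state was entered. The start state is $(1,0,0,0)$, and the actions are $0$ and $1$. Thus,
$$n=1+L(2h+1)(T+1)\le46h(h+J)2^h.$$

Suppose that $a$ is executed in $(b,i,z,t)$ in round $\tau$, where $t<\tau\le T$. Say that a clock *has rung* if it rings at one of the times $t,\dots,\tau-1$. Clocks of levels $0$ and $h+1$ never ring. The adversary chooses the outcome as follows.

1. If clock $(b,i)$ has rung and $z\ne r_{b,i}(t)$, the outcome is $(1,0,0,\tau)$.
2. Otherwise, if clock $(b,i)$ or clock $(b,i+1)$ has rung, the outcome is $(b+1,0,0,\tau)$, or the goal if $b=L$.
3. Otherwise, the outcome is $(b,i+1,a,\tau)$.

Case 3 cannot occur for $i=h$, since $\lambda_h=1$. After round $T$, every outcome is the goal. We define $succ(s,a)$ to consist of the goal and the outcomes above for all $t<\tau\le T$.

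We first bound the depth. Call $(b,i,z,t)$ *good* if $i=0$ or $z=r_{b,i}(t)$. Consider the policy that executes $r_{b,i+1}(t)$ for $i<h$, and either action for $i=h$. Each of its outcomes is good or the goal. This is immediate in Cases 1 and 2, and follows from $r_{b,i+1}(\tau)=r_{b,i+1}(t)$ in Case 3. Case 1 cannot occur in a good state, so from then on every step increases $(b,i)$ lexicographically or reaches the goal. Therefore $d\le1+L(h+1)\le21h(h+J)$, for every realization of the clocks.

We now bound the probability that a fixed agent reaches the goal by round $T$. Let all agents idle after the team stops. Reveal the rings at time $\tau$ just after round $\tau$. They are independent of the team's random choices and of everything that happened up to and including round $\tau$.

Give an agent in $(b,i,z,t)$ a status and a weight, based on the rings revealed from time $t$ on.

- It is *doomed*, with weight $0$, if they satisfy the condition of Case 1.
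- Otherwise, it is *safe*, with weight $(6/5)^b$, if they satisfy the condition of Case 2.
- Otherwise, it is *exposed*, with weight $(6/5)^{b-1}$.

An agent in the goal has weight $(6/5)^L$. Let $W_\tau$ be the weight after round $\tau$, before the rings at time $\tau$ are revealed. Then $W_0=1$.

An agent that has just entered a non-goal state is exposed. Hence, a move leaves its weight unchanged in Cases 2 and 3, and raises it from $0$ to $1$ in Case 1. For the effect of revealing the rings of one time step, we distinguish three situations.

- The agent is doomed, safe, or in the goal. Its weight cannot increase.
- It is exposed and $i\ge1$. It becomes doomed with probability $\lambda_i/2$, and safe with probability at most $\lambda_i/2+2\lambda_i$. The expected relative change of its weight is at most $-\lambda_i/2+(5\lambda_i/2)/5=0$.
- It is exposed and $i=0$. It becomes safe with probability $\lambda_1=2/T$, so the expected relative change is at most $1/T$.

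Thus, $E[W_\tau]\le(1+1/T)E[W_{\tau-1}]+1$ for $1\le\tau\le T$, and
$$E[W_T]\le\sum_{j=0}^T(1+1/T)^j\le3(T+1)\le6T.$$
Since $(6/5)^4>2$, we have $(6/5)^L\ge2^{h+J+3}\ge16kT$. By Markov's inequality and a union bound over the agents, the team stops by round $T$ with probability at most $6kT/(16kT)<1/2$. By averaging, the same holds for some fixed realization of the clocks.

(In these state spaces, one $\hat{\text{Q}}$-learning agent needs only $O(ed)=O(h^2(h+J)^2\,2^h)$ rounds [1]. A team of polynomial size therefore gains at most a polylogarithmic factor in the worst case, and Theorem 7(a) cannot be extended to non-deterministic state spaces.)

**Theorem 10** *Let $e\ge2n\ge4$ and $21(\log n)(\log n+J)\le d<n$. Consider the non-deterministic state spaces with at most $n$ states, at most $e$ pairs, and depth at most $d$. The smallest worst-case expected number of rounds that $k$ agents can achieve on this class is*
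$$\Omega\Bigl(\frac{ed}{k}+\frac{n}{\log n\,\log nk}\Bigr)\qquad\text{and}\qquad O\Bigl(\frac{ed}{k}+nd^2\log e\Bigr).$$
*If $d$ is polylogarithmic in $nk$, these bounds agree up to a factor polylogarithmic in $ek$.*

Proof: The upper bound is Theorem 7(b) with $c=1$ and $\Delta\le e$. The class contains the state spaces of Theorem 8, which give the lower bound $\Omega(ed/k)$.

For the other term, choose the largest $h\ge1$ with $46h(h+J)2^h\le n$. If there is none, then $n=O(J)$ and the term is $O(1)$, so there is nothing to prove. Otherwise $h\le\log n$, so the class contains the state spaces of Theorem 9, which require at least $2^{h-1}$ expected rounds. The maximality of $h$ gives $2^h=\Omega(n/(\log n\log nk))$. The larger of the two lower bounds is at least half their sum.

For non-deterministic state spaces of large depth, Theorems 7(b) and 10 leave a gap that is polynomial in $d$. We have not determined the exact complexity in that case.
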